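# Stable Uniform Consistency on Rotation-Invariant Families in a Hilbert Ball: A Criterion and an Efficient Kernel Classifier

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study binary classification of an observation $X$ from the unit ball of a Hilbert space, when both the distribution $\mu$ of $X$ and the conditional probability $p$ of class 1 are unknown. The pair $(\mu,p)$ ranges over an arbitrary rotation-invariant family, and estimates must be stable, that is, tolerate small perturbations of the observations. We find the limiting minimax excess risk of every such family. One estimate, regularized risk minimization with the Laplace kernel, attains it for all of them. In particular, stable uniformly consistent estimates exist exactly when $p$ can be approximated, uniformly over the family, by Lipschitz functions of the norm and finitely many principal components. The proof shows that, with $e^{Cn}$ observations, the kernel estimate comes within $\varepsilon$ of the best rule that has $n$ observations and knows the distribution up to a rotation and a perturbation of size $\delta$. Here $C$ depends only on $\varepsilon$ and $\delta$, and no estimate avoids the exponential growth. For the quadratic loss, we determine which radial kernels attain the limiting minimax risk on all these families; the Gaussian kernel does not. For rules based on blurred distances, we prove a similar comparison in every bounded separable metric space.**

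***Index Terms*— Classification, functional data, invariance, kernel methods, minimax risk, uniform consistency.**

## I. Introduction

In binary classification one observes a random element $X$ of a separable metric space and guesses its label $Y\in\{0,1\}$. The law $\pi$ of $(X,Y)$ is described by the distribution $\mu$ of $X$ and the function $p(x)=\mathsf P(Y=1\mid X=x)$, and we write $\pi=(\mu,p)$. An *estimate* $q_n$ is a Borel function, with values in $[0,1]$, of a point $x$ and of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

*Definition 1:* A sequence $(q_n)$ is *uniformly consistent* on a family $\Pi$ of laws if

$$\sup_{\pi\in\Pi}\mathsf E_\pi\big(q_n(X)-p(X)\big)^2\to0. \tag{1}$$

Kazakeviciute, Kazakevicius and Olivo [1] proved that, for $\Pi=\{\mu\}\times P$, such a sequence exists exactly when $P$ is totally bounded in $L^1(\mu)$. One histogram estimate works in all these cases, and they regard this as a form of asymptotic efficiency.

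They left two problems. The first is to decide when (1) is attainable if $\mu$ varies too, which they did for countable spaces with $p$ unrestricted. The second is to find out which existing procedures are efficient.

We solve the first problem for stable estimates and rotation-invariant families on the unit ball of a Hilbert space. In that setting we also solve the second problem for ridge regression with radial kernels. Rotation invariance means that no direction is singled out in advance. It is the only assumption on $\Pi$, which need not be a product, convex or dominated, and may contain distributions of every dimension. Stability is defined in Section II, and every uniformly continuous estimate has it.

The main result is that, for these families, whatever any stable method learns uniformly is learned uniformly by one standard estimate, the one with kernel $e^{-|x-y|}$.

General conditions for consistent estimation go back to [2], [3]. For noiseless labels, total boundedness characterizes learnability under a fixed $\mu$ [4], but even a uniform entropy bound is insufficient when $\mu$ varies [5]. Universal consistency in metric spaces [6] and universality of the Gaussian kernel on compact subsets of a Hilbert space [7] give no uniformity over the families considered here.

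Rotation invariance is a familiar source of lower bounds for particular targets or algorithms [8]–[10]. The limitations of distance-based and kernel classifiers in high dimension are studied in [11], [12]. Our result is a converse: a failure of the Laplace estimate to be uniformly consistent on an invariant family is shared by every stable estimate.

Several ideas come from elsewhere. Representing a point by its similarities to random landmarks is the method of [13], and similar profiles appear in graph limit theory [14]. The role of the norm beside the principal components parallels the Dovbysh–Sudakov representation of exchangeable Gram matrices [15]. Smoothing by the square of a band-limited function is a classical device, used for instance in [16].

Section II compares the kernel estimate with rules that know $\pi$ up to a rotation. Section III derives the conditions for uniform consistency, examines other procedures and treats general metric spaces. Section IV discusses the scope of the results. The proofs are in the appendices.

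## II. Kernel Estimates and Rules That Know the Distribution Up to a Rotation

Let $H$ be a real separable infinite-dimensional Hilbert space with norm $|\cdot|$ and closed unit ball $B$. Let $\Pi_{\max}$ be the set of all laws on $B\times\{0,1\}$. For an orthogonal operator $U$, called a *rotation*, let $U\pi$ be the law of $(UX,Y)$. A family is *invariant* if it is closed under all rotations. Estimates are defined for observations anywhere in $H$.

The loss $\ell$ is either the quadratic loss $(a-y)^2$ or, for some $u\in(0,1)$,

$$\ell_u(a,0)=u\max(a,0),\qquad \ell_u(a,1)=(1-u)\max(1-a,0).$$

These losses are convex in $a$. They are at most 1 and 2-Lipschitz on $[0,1]$, and $2(1+b)$-Lipschitz on $[-b,b]$. Truncating $a$ to $[0,1]$ does not increase them.

Put $R_\pi(f)=\mathsf E_\pi\ell(f(X),Y)$ and $R^*_\pi=\inf_fR_\pi(f)$. For an estimate, put

$$\bar R_\pi(q_n)=\mathsf E_\pi R_\pi(q_n),\qquad \mathcal E_\pi(q_n)=\bar R_\pi(q_n)-R_\pi^*.$$

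For the quadratic loss, $\mathcal E_\pi(q_n)$ is the expectation in (1). For $\ell_u$, it is the cost-weighted excess risk of the classifier that announces 1 with probability $q_n(x)$. Unless a loss is specified, our statements hold for each of them.

By Schoenberg's theorem [17], the continuous radial positive definite kernels on $H$ with $K(x,x)=1$ are

$$K(x,y)=\int_{[0,\infty)}e^{-s|x-y|^2}\nu(\mathrm ds), \tag{2}$$

where $\nu$ is a probability measure. The *Laplace kernel* $e^{-|x-y|}$ corresponds to the density $w(s)=c_0s^{-3/2}e^{-1/(4s)}$.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_K$. Given $N$ observations, define

$$\hat f_N=\operatorname*{arg\,min}_{f\in\mathcal H_K}\Big\{\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i)+N^{-1/3}\|f\|_K^2\Big\}. \tag{3}$$

The *kernel estimate* $\hat p_N$ is $\hat f_N$ truncated to $[0,1]$. It is ridge regression for the quadratic loss and a support vector machine for $\ell_u$.

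*Definition 2:* A law $\pi'$ is a *$\delta$-perturbation* of $\pi$, written $\pi'\sim_\delta\pi$, if there are $X,X',Y$ with $(X,Y)\sim\pi$, $(X',Y)\sim\pi'$ and $\mathsf E|X'-X|^2\le\delta^2$. An estimate $q_n$ is *stable* on $\Pi$ if

$$\lim_{\delta\to0}\ \sup_{\pi\in\Pi}\ \sup_{\pi'\sim_\delta\pi}\big(\bar R_{\pi'}(q_n)-\bar R_\pi(q_n)\big)=0.$$

No uniformity in $n$ is required. If $q_n$ is uniformly continuous in $(X_1,\dots,X_n,x)$, Chebyshev's inequality shows that even the absolute difference of the two risks tends to zero uniformly. Such an estimate is therefore stable on every family.

A statistician who knows $\pi$ up to a rotation and a $\delta$-perturbation, and has $n$ observations, can guarantee the risk

$$\rho_n^\delta(\pi)=\inf_{q_n}\ \sup_U\ \sup_{\pi'\sim_\delta U\pi}\bar R_{\pi'}(q_n).$$

The infimum is over all estimates, and the estimate may be designed for this particular $\pi$.

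*Theorem 1:* For all $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ such that the Laplace kernel estimate satisfies

$$\bar R_\pi(\hat p_N)\le\rho_n^\delta(\pi)+\varepsilon$$

for all $\pi\in\Pi_{\max}$, $n\ge1$ and $N\ge e^{Cn}$.

Appendix A contains the proof. The perturbation appends $O(n)$ weak Gaussian features and slightly blurs the norm. After this, the mean prediction of any invariant rule, at a given norm, is close to a function of $n$ coordinates with bandwidth $O(n)$. The resulting function can be approximated in $\mathcal H_K$ with norm $e^{O(n)}$.

The next theorem shows that neither the exponential nor the perturbation can be removed.

*Theorem 2:* Let the loss be quadratic or $\ell_{1/2}$, so that the constant $1/2$ has risk $1/4$.

1. For each $\varepsilon\in(0,1)$ there are $\delta,c>0$ with the following property. If $n$ is large enough, $N\le e^{cn}$ and $q_N$ is any estimate, then some $\pi\in\Pi_{\max}$ satisfies $\rho_n^\delta(\pi)\le\varepsilon$ and $\bar R_\pi(q_N)\ge1/4-\varepsilon$.
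2. For every sequence $(q_N)$ there are an invariant $\Pi\subset\Pi_{\max}$ and a Borel function $f$ such that $R_\pi(f)=0$ on $\Pi$, but $\sup_{\pi\in\Pi}\bar R_\pi(q_N)\ge1/8$ for all $N$.

Both parts are proved in Appendix B.

## III. Uniform Consistency

For $\Pi\subset\Pi_{\max}$, define the limiting minimax excess risk

$$\Delta(\Pi)=\inf_{n\ge1,\ \delta>0}\ \inf_{q_n}\ \sup_{\pi\in\Pi}\ \sup_{\pi'\sim_\delta\pi}\big(\bar R_{\pi'}(q_n)-R_\pi^*\big).$$

Every estimate that is stable on $\Pi$ satisfies

$$\sup_{\pi\in\Pi}\mathcal E_\pi(q_n)\ge\Delta(\Pi). \tag{4}$$

We call $(q_N)$ *efficient* if $\limsup_N\sup_{\pi\in\Pi}\mathcal E_\pi(q_N)\le\Delta(\Pi)$ for every invariant $\Pi\subset\Pi_{\max}$.

For each $\mu$, let $b_1,b_2,\dots$ be orthonormal eigenvectors of the uncentered second moment operator $\mathsf E\,X\otimes X$, in decreasing order of eigenvalues. Ties may be resolved arbitrarily. Put

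$$\Lambda_k(x)=\big(\langle x,b_1\rangle,\dots,\langle x,b_k\rangle,|x|^2\big).$$

Let $\mathrm{Lip}_k$ be the set of $k$-Lipschitz functions $[-1,1]^{k+1}\to[0,1]$, and define

$$A(\Pi)=\lim_{k\to\infty}\ \sup_{\pi\in\Pi}\ \inf_{\phi\in\mathrm{Lip}_k}\big(R_\pi(\phi\circ\Lambda_k)-R_\pi^*\big).$$

This quantity involves neither samples nor estimates.

*Theorem 3:* For every invariant $\Pi\subset\Pi_{\max}$, the Laplace kernel estimate satisfies

$$\lim_{N\to\infty}\sup_{\pi\in\Pi}\mathcal E_\pi(\hat p_N)=\Delta(\Pi)=A(\Pi).$$

In particular, it is efficient.

See Appendix C for the proof. The case $\Delta(\Pi)=0$ also has a dual description, in terms of the distance $\gamma$ given by

$$\gamma(\mu_0,\mu_1)^2=\iint e^{-|x-y|}\,(\mu_0-\mu_1)(\mathrm dx)\,(\mu_0-\mu_1)(\mathrm dy).$$

*Theorem 4:* Let the loss be quadratic and let $\Pi\subset\Pi_{\max}$ be invariant. Then these conditions are equivalent:

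1. Some sequence of estimates, each stable on $\Pi$, is uniformly consistent on $\Pi$.
2. The Laplace kernel estimate is uniformly consistent on $\Pi$.
3. For every $\varepsilon>0$ there is $k$ such that, for each $(\mu,p)\in\Pi$, some $\phi\in\mathrm{Lip}_k$ satisfies $\int|p-\phi\circ\Lambda_k|\,\mathrm d\mu\le\varepsilon$.
4. For every $\varepsilon>0$ there is $\eta>0$ such that, whenever $(\mu,p)\in\Pi$ and $\mu=(\mu_0+\mu_1)/2$ for probability measures with $\gamma(\mu_0,\mu_1)\le\eta$, one has $|\int p\,\mathrm d\mu_0-\int p\,\mathrm d\mu_1|\le\varepsilon$.

Appendix D gives the proof. By condition 4, the only obstruction is a splitting of $\mu$ into two halves that have different label frequencies but that $\gamma$ barely separates.

To compare with [1, Th. 5], identify a countable space with an orthonormal basis. Let $\mu$ range over a set $M$, leave $p$ unrestricted and take all rotations. The map $\Lambda_k$ identifies the $k$ heaviest atoms and merges the others. Condition 3 then says that the mass outside these atoms tends to zero uniformly over $M$, which is equivalent to the condition in [1].

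The authors of [1] suggested fixing a natural set $P_0$ of functions and describing the admissible sets $M$. Take for $P_0$ all 1-Lipschitz functions $B\to[0,1]$, and let $M$ be invariant. By Kantorovich duality, condition 4 for $M\times P_0$ says that the Wasserstein distance between the two halves tends to zero with $\gamma$, uniformly over $M$.

We now turn to other kernels.

*Theorem 5:* Let $K$ be given by (2). If

$$\sum_{s\in\operatorname{supp}\nu}\frac1{1+s}=\infty, \tag{5}$$

then the kernel estimate is efficient. If (5) fails and the loss is quadratic, there is an invariant $\Pi\subset\Pi_{\max}$ with $\Delta(\Pi)=0$ on which it is not uniformly consistent.

This is proved in Appendix E. For example, $(1+|x-y|^2)^{-1}$ satisfies (5), whereas finite mixtures of Gaussian kernels do not.

Tuning does not repair the Gaussian kernel. Let $(e_j)$ be orthonormal and $X=Qe_J$, where $Q$ and $J$ are independent and uniform on $\{1/3,2/3,1\}$ and $\{1,\dots,D\}$. Let $Y=\mathbf 1\{Q=2/3\}$. The rotations of these laws, for all $D$, satisfy condition 3.

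With probability at least $1-N/D$, the new point $x$ is orthogonal to the training set, as in the geometry of [11]. On that event,

$$\alpha_0+\sum_i\alpha_ie^{-s|x-X_i|^2}=\alpha_0+e^{-s|x|^2}\sum_i\alpha_ie^{-s|X_i|^2}$$

is monotone in $|x|$, however the coefficients and the bandwidth were chosen from the training set. Thresholding it gives error probability at least $(1-N/D)/3$. The same bound holds for nearest neighbor rules, since the ranking of the neighbors does not depend on $|x|$. It also holds for rules that use only the projection of $x$ on the span of the training points.

Finally, let $(E,d)$ be any separable metric space with $d\le1$. In place of invariance, we assume that the competing rule sees the new point only through blurred distances. Its prediction is

$$F\big(S;\ d(X,X_1)+T_1,\dots,d(X,X_n)+T_n\big). \tag{6}$$

Here $S$ is the training set and the $T_i$ are independent uniform variables on $[0,\delta]$, independent of the data. The Borel function $F$ takes values in $[0,1]$ and may depend on $E$ and $\pi$.

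Given $2N$ observations, use the first $N$ points $Z_1,\dots,Z_N$ to form

$$K(x,y)=\Big(2-\frac1N\sum_{j=1}^N\min\{d(x,Z_j),d(y,Z_j)\}\Big)^{-1}.$$

Let $\tilde p_{2N}$ be the kernel estimate computed with this kernel from the other $N$ observations.

*Theorem 6:* For every such space, every law $\pi$ on $E\times\{0,1\}$ and every rule (6) with expected loss $R_F$,

$$\bar R_\pi(\tilde p_{2N})\le R_F+\frac{n^2}N+\frac{2(1+3/\delta)^{2n}+16}{N^{1/3}}.$$

The proof is in Appendix F. Consequently, for the quadratic loss, $\tilde p_{2N}$ is uniformly consistent on every family on which some sequence of rules (6) is. The blur $\delta$ may decrease along that sequence.

## IV. Conclusions and Discussion

For stable estimates and invariant families in a Hilbert ball, Theorem 4 settles the existence of uniformly consistent estimates with $\mu$ and $p$ both unknown. Theorem 3 gives the exact limiting risk even when consistency is impossible. Efficiency distinguishes between the Laplace and Gaussian kernels, which universality on compact sets does not.

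We have not characterized arbitrary families or unstable estimates. Theorem 2 shows that no single estimate can serve all invariant families once stability is dropped. The construction in its second part, with integer radii, shows the same for unbounded observations, even with stability.

The exponential in Theorem 1 is the worst-case cost of competing with a rule designed for the given distribution. On a particular family the kernel estimate may converge much faster. It remains open which families make this cost polynomial.

## Appendix A. Proof of Theorem 1

The first lemma is the standard stability argument for regularization [18].

*Lemma 1:* Let $K$ be a continuous positive definite kernel on a separable metric space, with $K(x,x)\le1$. For all $f\in\mathcal H_K$,

$$\bar R_\pi(\hat p_N)\le\mathsf ER_\pi(\hat f_N)\le R_\pi(f)+\big(\|f\|_K^2+16\big)N^{-1/3}. \tag{7}$$

Moreover, $\hat f_N=\sum_i\alpha_iK(\cdot,X_i)$ with $\sum_i|\alpha_i|\le2\sqrt N$. If $K$ has the form (2), then $\hat p_N$ is uniformly continuous in $(X_1,\dots,X_N,x)$.

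*Proof:* Put $\lambda=N^{-1/3}$. Comparison with zero in (3) gives $\sup|\hat f_N|\le\|\hat f_N\|_K\le\lambda^{-1/2}$. On this range the subgradients of the loss are bounded by $L=4\lambda^{-1/2}$.

At any $f$, the objective exceeds its minimum by at least $\lambda\|f-\hat f_N\|_K^2$. Add this inequality for two samples that differ in one observation. It follows that their minimizers differ by at most $L/(\lambda N)$ in norm, so their losses at any point differ by at most $L^2/(\lambda N)=16\lambda$. Exchanging a training observation with the test observation shows that the expected risk exceeds the expected empirical risk by at most $16\lambda$. Comparison with $f$ in (3) now gives (7).

The first-order condition gives the expansion, with $|\alpha_i|\le L/(2\lambda N)$.

For kernels (2), the map $x\mapsto K(\cdot,x)$ is uniformly continuous. Small displacements of the $X_i$ therefore change the objective uniformly little on $\{\|f\|_K\le\lambda^{-1/2}\}$. The quadratic growth of the objective gives the last assertion. □

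For $t>0$, let $\mathcal F_t$ be the reproducing kernel Hilbert space of $e^{t\langle x,y\rangle}$, with norm $\|\cdot\|_t$. Suppose that $g=\sum_\alpha c_\alpha x^\alpha$ is an entire function of $d$ orthonormal coordinates, with real coefficients. Bargmann's formula [20] states that

$$\|g\|_t^2=\sum_\alpha\frac{\alpha!\,c_\alpha^2}{t^{|\alpha|}}=\mathsf E|g(Z+\mathrm iZ')|^2, \tag{8}$$

where $Z,Z'$ are independent $N(0,I_d/(2t))$ vectors.

*Lemma 2:* Let $K$ be given by (2), let $g\in\mathcal F_t$, and let $a\in L^2(\nu)$ vanish on $[0,t/2)$. Then the function $g(x)\int e^{-s|x|^2}a(s)\nu(\mathrm ds)$ has $\mathcal H_K$-norm at most $\|g\|_t\|a\|_{L^2(\nu)}$.

*Proof:* For $2s\ge t$, the kernel $e^{2s\langle x,y\rangle}-e^{t\langle x,y\rangle}$ is positive definite, as its Taylor coefficients are nonnegative. Hence so is

$$K(x,y)-e^{t\langle x,y\rangle}\int_{[t/2,\infty)}e^{-s|x|^2}e^{-s|y|^2}\nu(\mathrm ds).$$

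The norm of a product of functions, in the space of a product kernel, is at most the product of their norms. Adding a positive definite kernel does not increase norms [19]. □

*Proof of Theorem 1:* We may assume that $X$ lies in a finite-dimensional subspace $V$. Indeed, let $\pi_V$ be obtained by projecting $X$ on $V$, and let $V$ increase to $H$. Eventually $\pi_V\sim_{\delta/2}\pi$, and then $\rho_n^{\delta/2}(\pi_V)\le\rho_n^\delta(\pi)$. For fixed $N$, uniform continuity gives $\bar R_{\pi_V}(\hat p_N)\to\bar R_\pi(\hat p_N)$.

Write $\rho=\rho_n^\delta(\pi)$. It suffices to prove the bound with $16\varepsilon$ in place of $\varepsilon$. Set

$$h=\frac{\delta^2}2,\quad m=2n+\Big\lceil\frac2{\varepsilon^2}\Big\rceil,\quad b=\frac m{h\varepsilon},\quad t=\Big\lceil\max\Big\{b,\frac{25}{h^2\varepsilon^2}\Big\}\Big\rceil.$$

Then $n\le t\le C_1(\varepsilon,\delta)n$.

*Step 1: Perturbation and averaging.* Choose an $m$-dimensional subspace $V_1\perp V$, and orthonormal vectors $e_1,\dots,e_D$ orthogonal to both, with $D\ge n/\varepsilon$. Let

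$$X'=X+\xi+\sqrt T\,e_J.$$

Here $\xi\sim N(0,(h/m)I)$ on $V_1$, $T$ is uniform on $[0,h]$ and $J$ is uniform on $\{1,\dots,D\}$. These variables are independent of one another and of $(X,Y)$. Since $\mathsf E|X'-X|^2=3h/2\le\delta^2$, the law $\pi'$ of $(X',Y)$ satisfies $U\pi'\sim_\delta U\pi$ for every $U$.

Take an estimate whose risk is at most $\rho+\varepsilon$ under every $U\pi'$. Average it over the Haar measure of the orthogonal group of $V\oplus V_1\oplus\operatorname{span}(e_j)$, rotating the training points and the new point together. By convexity, the average $q$ satisfies $\bar R_{\pi'}(q)\le\rho+\varepsilon$.

On this subspace, $q$ is a Borel function of the training labels and of the Gram matrix of the $n+1$ points. To see this, evaluate it at the columns of the square root of that matrix. Extend this function by zero to matrices that are not positive semidefinite.

Let $S=(X_i,Y_i,\xi_i,T_i,J_i)_{i\le n}$. We can thus write

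$$q(X')=F_S\big((\langle X_i',X'\rangle)_{i\le n},\ |X'|^2\big),\qquad 0\le F_S\le1.$$

Put $\Phi x=(\langle X_i,x\rangle)_i$ and $\Xi\xi=(\langle\xi_i,\xi\rangle)_i$. Unless $J\in\{J_1,\dots,J_n\}$, which has probability at most $\varepsilon$, the arguments of $F_S$ are $\Phi X+\Xi\xi$ and $|X|^2+|\xi|^2+T$.

Define

$$G_S(v,r)=\mathsf E_TF_S(v,r+h+T),\qquad f_S(x)=\mathsf E_\xi G_S(\Phi x+\Xi\xi,|x|^2).$$

The function $G_S$ is $h^{-1}$-Lipschitz in $r$, and $\mathsf E\big||\xi|^2-h\big|\le h\sqrt{2/m}\le h\varepsilon$. Therefore $f_S(x)$ differs from $\mathsf E(q(X')\mid S,X=x)$ by at most $2\varepsilon$. The perturbation is independent of $Y$, so Jensen's inequality yields

$$\mathsf ER_\pi(f_S)\le\rho+5\varepsilon. \tag{9}$$

*Step 2: Limiting the bandwidth.* Given $S$, the vector $\Xi\xi$ is $N(0,\Gamma)$, where $\Gamma=(h/m)^2W$. The matrix $W$ is a standard $n\times n$ Wishart matrix with $m$ degrees of freedom, independent of $\Phi$. Since $\mathsf EW^{-1}=I/(m-n-1)$ and $\operatorname{tr}\Phi\Phi^*\le n\le m-n-1$,

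$$\mathsf E\operatorname{tr}(\Phi\Phi^*\Gamma^{-1})\le(m/h)^2.$$

Let $\psi$ be the square root of the $N(0,\Gamma)$ density and $\widehat\psi$ its unitary Fourier transform. Then $|\widehat\psi|^2$ is the $N(0,\Gamma^{-1}/4)$ density. Define $\psi_0$ by

$$\widehat{\psi_0}(\zeta)=\widehat\psi(\zeta)\,\mathbf 1\{|\Phi^*\zeta|\le b/2\}.$$

This function is real and $\|\psi_0\|_2\le1$. Plancherel's theorem and Markov's inequality give

$$\mathsf E\|\psi-\psi_0\|_2^2\le b^{-2}\,\mathsf E\operatorname{tr}(\Phi\Phi^*\Gamma^{-1})\le\varepsilon^2.$$

Hence $\mathsf E\|\psi^2-\psi_0^2\|_1\le2\varepsilon$. Put

$$g(x,r)=\int_{\mathbb R^n}G_S(v,r)\,\psi_0(v-\Phi x)^2\,\mathrm dv.$$

Then $0\le g\le1$, $g$ is $h^{-1}$-Lipschitz in $r$, and $|g(x,|x|^2)-f_S(x)|\le\|\psi^2-\psi_0^2\|_1$. By (9), we can fix a value of $S$ for which

$$R_\pi\big(x\mapsto g(x,|x|^2)\big)\le\rho+9\varepsilon. \tag{10}$$

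The function $g(\cdot,r)$ depends only on the projection on $\operatorname{span}(X_i)$, which has dimension at most $n$. For $z$ in the complexification of this span, define $\psi_0(\cdot-\Phi z)$ by its Fourier transform $\widehat{\psi_0}(\zeta)e^{-\mathrm i\,\zeta\cdot\Phi z}$. This is an entire $L^2$-valued function of $z$, with norm at most $e^{b|\operatorname{Im}z|/2}$. Thus $g(\cdot,r)$ extends to an entire function with $|g(z,r)|\le e^{b|\operatorname{Im}z|}$.

Use (8) and the inequality $2b|Z'|\le2b^2/t+t|Z'|^2/2$. They give, for every $r$,

$$\|g(\cdot,r)\|_t^2\le e^{2b^2/t}\,2^{n/2}\le e^{3t}. \tag{11}$$

*Step 3: Dependence on the norm.* Let $\beta(r)=\int_0^1e^{-sr}\mathrm ds$. On $[0,1]$ we have $1/2\le\beta\le1$ and $|\beta'|\le1/2$. For $v\in[0,1]$ put

$$r(v)=\min(1,-\log v),\qquad \theta(x,v)=\frac{g(x,r(v))}{\beta(r(v))}.$$

Then $0\le\theta\le2$, and $\theta$ is $(9/h)$-Lipschitz in $v$. With $v=e^{-|x|^2}$, define

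$$f(x)=\beta(|x|^2)\sum_{j=t}^{4t}\theta\Big(x,\frac j{4t}\Big)\binom{4t}jv^j(1-v)^{4t-j}.$$

For $x\in B$ we have $v\ge1/e>1/4+1/10$ and $\beta(|x|^2)\theta(x,v)=g(x,|x|^2)$. If $4t\,\omega$ is binomial with parameters $4t$ and $v$, then $\mathsf E|\omega-v|\le1/(4\sqrt t)$. Therefore

$$|f(x)-g(x,|x|^2)|\le\frac9h\mathsf E|\omega-v|+2\,\mathsf P\Big(\omega<\frac14\Big)\le\frac{9/h+20}{4\sqrt t}\le\frac5{h\sqrt t}\le\varepsilon.$$

The loss is 6-Lipschitz on $[-1,2]$, so (10) gives $R_\pi(f)\le\rho+15\varepsilon$.

Expand the powers of $1-v$. This writes $f$ as a linear combination, with absolute coefficients summing to at most $3^{4t}$, of the functions

$$\theta\Big(x,\frac j{4t}\Big)\int_l^{l+1}e^{-s|x|^2}\mathrm ds,\qquad t\le l\le4t.$$

Apply Lemma 2 with $a=\mathbf 1_{[l,l+1]}/w$, whose squared norm is $O(t^{3/2})$. Together with (11), it gives $\|f\|_K\le e^{C_2t}$ for an absolute constant $C_2$. By (7),

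$$\bar R_\pi(\hat p_N)\le\rho+15\varepsilon+(e^{2C_2t}+16)N^{-1/3}.$$

Since $t\le C_1n$, the last term is at most $\varepsilon$ when $N\ge e^{Cn}$, for a suitable $C(\varepsilon,\delta)$. ∎

## Appendix B. Proof of Theorem 2

*Proof:* 1. Let $k=\lfloor\varepsilon n/20\rfloor$ and $m=\lfloor e^{k/100}\rfloor$. For large $n$ there are distinct points $v_1,\dots,v_m$ in the unit ball of $\mathbb R^k\subset H$ with the following property. Whenever the indices $a_1,\dots,a_{2k}$ are distinct and none of $b_1,\dots,b_{2k}$ is among them,

$$\sum_{i=1}^{2k}|v_{a_i}-Wv_{b_i}|^2\ge k/8\quad\text{for every linear }W\colon\mathbb R^k\to\mathbb R^k. \tag{12}$$

To see this, draw the points independently from $N(0,I/(4k))$. Each leaves the ball with probability at most $e^{-k/2}$. Given the $v_{b_i}$, the arrays $(Wv_{b_i})_i$ form a subspace of $\mathbb R^{2k^2}$ of dimension at most $k^2$. The squared distance of $(v_{a_i})_i$ from it stochastically dominates $\chi^2_{k^2}/(4k)$, so (12) fails with probability at most $e^{-k^2/16}$. There are at most $m^{4k}\le e^{k^2/25}$ choices of indices, and a union bound proves the claim.

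For $\sigma\in\{0,1\}^m$, let $\pi_\sigma$ be the law of $(v_a,\sigma_a)$ with $a$ uniform. We describe a rule for its perturbed rotations.

Let $X_0'$ be the new point and $X_1',\dots,X_n'$ the training points. Choose $(b_0,\dots,b_n)$ uniformly among the minimizers of

$$\inf_{U'}\sum_{i=0}^n|X_i'-U'v_{b_i}|^2,$$

where $U'$ ranges over linear isometries $\mathbb R^k\to H$. Predict $\sigma_{b_0}$. Averaging over this random choice gives an estimate with no larger risk.

Let $a_i$ be the true indices and $U\colon\mathbb R^k\to H$ the true isometry. Put $Q=\sum_i|X_i'-Uv_{a_i}|^2$, so that $\mathsf EQ\le(n+1)\delta^2$. Taking $W=U^*U'$ shows that

$$\inf_W\sum_{i=0}^n|v_{a_i}-Wv_{b_i}|^2\le4Q.$$

Let $s$ be the number of $i$ with $b_i\ne a_i$, and suppose that the $a_i$ are distinct. The corresponding arrows $a_i\to b_i$ form a loopless graph of out-degree at most one, which is 3-colorable. At least $s/3$ arrows therefore start in the same color class, and none of them ends in that class. Divide these arrows into groups of $2k$ and apply (12). This gives $\lfloor s/(6k)\rfloor k/8\le4Q$, hence $s\le6k+192Q$.

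By exchangeability,

$$\mathsf P(b_0\ne a_0)=\frac{\mathsf Es}{n+1}\le\frac{6k}{n+1}+192\delta^2+\frac{(n+1)^2}m,$$

where the last term accounts for coinciding indices. With $\delta^2=\varepsilon/600$ and $n$ large, we get $\rho_n^\delta(\pi_\sigma)\le\varepsilon$ for every $\sigma$.

If $\sigma$ is uniformly random, the label of an unseen point is a fair coin independent of the data. Hence some $\sigma$ has $\bar R_{\pi_\sigma}(q_N)\ge(1-N/m)/4$. Take $c=\varepsilon/4000$.

2. Choose disjoint sets $I_N\subset(0,1)$ with $2N$ elements each, and a unit vector $e$. Let $X=re$, with $r$ uniform on $I_N$. As above, there are labels $\sigma(r)$, $r\in I_N$, for which $q_N$ has risk at least $1/8$. Let $\Pi$ consist of all rotations of these laws, for all $N$. Extend $\sigma$ by zero and take $f(x)=\sigma(|x|)$. ∎

## Appendix C. Proof of Theorem 3

We use Müntz's theorem for an interval away from zero [21, Sec. 4.2], in the following form. For $\Sigma\subset[0,\infty)$, the functions $r\mapsto e^{-sr}$, $s\in\Sigma$, span a dense subspace of $C[0,1]$ if and only if $\sum_{s\in\Sigma}(1+s)^{-1}=\infty$.

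*Lemma 3:* Assume (5). For all $k$ and $\varepsilon>0$ there is $L$ such that, for every $\mu$ and $\phi\in\mathrm{Lip}_k$, some $f$ with $\|f\|_K\le L$ satisfies $\sup_B|f-\phi\circ\Lambda_k|\le\varepsilon$.

*Proof:* The set $\mathrm{Lip}_k$ is compact in the uniform norm and $\|\cdot\|_K$ is rotation invariant. It therefore suffices to treat one $\phi$ and one orthonormal system.

By the theorems of Weierstrass and Müntz, $\phi\circ\Lambda_k$ is a uniform limit on $B$ of finite sums of terms $g(x)e^{-s|x|^2}$. Here $g$ is a polynomial in $k$ coordinates and $s\in\operatorname{supp}\nu\setminus\{0\}$. Replace each exponential by its $\nu$-average over a short interval around $s$. Polynomials in $k$ coordinates belong to every $\mathcal F_t$, so Lemma 2 places the resulting sum in $\mathcal H_K$. □

Lemma 3 and (7) show that, under (5),

$$\limsup_N\sup_{\pi\in\Pi}\mathcal E_\pi(\hat p_N)\le A(\Pi). \tag{13}$$

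*Proof of Theorem 3:* Let $a_N=\sup_{\pi\in\Pi}\mathcal E_\pi(\hat p_N)$. Every $\pi\in\Pi$ has all its rotations in $\Pi$, and they share the value $R_\pi^*$. Theorem 1 therefore gives $\limsup a_N\le\Delta(\Pi)$. Lemma 1 and (4) give $a_N\ge\Delta(\Pi)$. In view of (13), it remains to prove $A(\Pi)\le a_N$ for each $N$.

Let $P_k$ be the projection on $\operatorname{span}(b_1,\dots,b_k)$. The second moment operator has trace at most 1, so

$$\mathsf E\langle X-P_kX,z\rangle^2\le1/k\qquad(z\in B). \tag{14}$$

Fix $N$ and $\varepsilon$. Choose a Lipschitz function $\kappa$ on $\mathbb R$ with $|\kappa(r)-e^{-\sqrt r}|\le\varepsilon/\sqrt N$ on $[0,4]$. Given the training set, let $g(x)$ be the truncation to $[0,1]$ of

$$\sum_i\alpha_i\,\kappa\big(|x|^2+|X_i|^2-2\langle P_kx,X_i\rangle\big),$$

with the $\alpha_i$ of Lemma 1. This is a Lipschitz function of $\Lambda_k(x)$, with a constant depending only on $N$ and $\varepsilon$. By (14),

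$$\int|g-\hat p_N|\,\mathrm d\mu\le2\varepsilon+C(N,\varepsilon)/\sqrt k.$$

For $k$ large enough, independently of $\pi$ and the training set, it follows that

$$\inf_{\phi\in\mathrm{Lip}_k}R_\pi(\phi\circ\Lambda_k)\le R_\pi(\hat p_N)+6\varepsilon.$$

Take expectations, subtract $R_\pi^*$ and take the supremum over $\Pi$. Then let $\varepsilon\to0$. ∎

## Appendix D. Proof of Theorem 4

*Proof:* Condition 3 says that $A(\Pi)=0$. Theorem 3, Lemma 1 and (4) therefore show that conditions 1–3 are equivalent. Below, $K$ is the Laplace kernel.

$(3\Rightarrow4)$ By Lemma 3, for each $\varepsilon$ there is $L$ such that every $(\mu,p)\in\Pi$ admits $f$ with $\|f\|_K\le L$ and $\int|p-f|\,\mathrm d\mu\le\varepsilon$. Since $|\mu_0-\mu_1|\le2\mu$,

$$\Big|\int p\,\mathrm d(\mu_0-\mu_1)\Big|\le2\varepsilon+L\,\gamma(\mu_0,\mu_1).$$

$(4\Rightarrow3)$ Fix $k$ and a finite Lipschitz partition of unity $(w_j)$ on $[-1,1]^{k+1}$ whose supports have diameter at most $1/k$. Given $X$, draw an index $J$ with probabilities $w_j(\Lambda_k(X))$. Given $J$, draw a conditionally independent copy $X^*$ of $X$. Put

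$$\phi=\sum_jw_j\,\mathsf E(p(X)\mid J=j),\qquad g=p-\phi\circ\Lambda_k,$$

omitting indices of probability zero. The Lipschitz constant of $\phi$ is bounded in terms of $k$ alone.

We have $\phi(\Lambda_k(X))=\mathsf E(p(X^*)\mid X)$, and $(X,X^*)$ is exchangeable. Thus, for bounded $f$,

$$\int gf\,\mathrm d\mu=\mathsf E\,p(X)\big(f(X)-f(X^*)\big). \tag{15}$$

In particular $\int g\,\mathrm d\mu=0$, so $\mu_0=(1+g)\mu$ and $\mu_1=(1-g)\mu$ are probability measures with average $\mu$.

For $z\in B$, the bound $|\Lambda_k(X)-\Lambda_k(X^*)|\le1/k$ and (14) give

$$\mathsf E\big||X-z|^2-|X^*-z|^2\big|\le3/k+4/\sqrt k\le7/\sqrt k.$$

Since $|e^{-\sqrt r}-e^{-\sqrt{r'}}|\le|r-r'|^{1/2}$, formula (15) yields $|\int gK(\cdot,z)\,\mathrm d\mu|\le3k^{-1/4}$. Hence $\gamma(\mu_0,\mu_1)^2\le12k^{-1/4}$.

On the other hand, (15) and Jensen's inequality give

$$\int p\,\mathrm d(\mu_0-\mu_1)=2\,\mathsf E\operatorname{Var}(p(X)\mid J)\ge2\int g^2\,\mathrm d\mu.$$

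Condition 4 therefore makes $\int g^2\,\mathrm d\mu$ uniformly small for large $k$. Increasing the index until it exceeds the Lipschitz constant of $\phi$ gives condition 3. ∎

## Appendix E. Proof of Theorem 5

*Proof:* Under (5), efficiency follows from (13) and Theorem 3.

Suppose that (5) fails. By the theorems of Müntz and Hahn–Banach, there is a signed measure $\tau$ on $[0,1]$, of total variation 1, with $\int e^{-sr}\tau(\mathrm dr)=0$ for all $s\in\operatorname{supp}\nu$. Put $g=\mathrm d\tau/\mathrm d|\tau|$. Choose the sign in $\varphi=1/2\pm g/4$ so that $\int\varphi\,\mathrm d\tau\ne0$.

Define $\pi_N$ by $X=\sqrt Q\,e_J$ and $p(x)=\varphi(|x|^2)$, where $(e_j)$ is orthonormal, $Q\sim|\tau|$, and $J$ is independent and uniform on $\{1,\dots,2N\}$. Let $\Pi$ consist of all rotations of all $\pi_N$. Lipschitz functions are dense in $L^2(|\tau|)$, so $\Delta(\Pi)=A(\Pi)=0$.

Train on $N$ observations from $\pi_N$. Given the training set, the event that $J$ is new has probability at least $1/2$ and is independent of $Q$. On this event $\hat f_N(X)=\varphi_N(Q)$, where

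$$\varphi_N(r)=\sum_i\alpha_i\int e^{-s|X_i|^2}e^{-sr}\nu(\mathrm ds).$$

Thus $\int\varphi_N\,\mathrm d\tau=0$. Also, (7) with $f=0$ shows that $\mathsf E\varphi_N(Q)^2\le2\,\mathsf E\hat f_N(X)^2$ is bounded.

If $\hat p_N$ were uniformly consistent on $\Pi$, then $\varphi_N(Q)-\varphi(Q)$ would tend to zero in probability, because $1/4\le\varphi\le3/4$. By the second moment bound it would tend to zero in mean. Then $0=\mathsf E\varphi_N(Q)g(Q)\to\int\varphi\,\mathrm d\tau\ne0$, which is impossible. ∎

## Appendix F. Proof of Theorem 6

*Proof:* For $a\in[0,1]$ and bounded Borel $\varphi$,

$$\mathsf E\varphi(a+T_1)=\mathsf E\varphi(T_1)+\int_0^1\mathbf 1\{r<a\}\,\frac{\varphi(r+\delta)-\varphi(r)}\delta\,\mathrm dr.$$

Apply this identity in each of the $n$ coordinates. For $a\in[0,1]^n$ we obtain

$$\mathsf E_TF(S;a+T)=\sum_{I\subset\{1,\dots,n\}}\int_{[0,1]^I}g_{S,I}(r)\prod_{i\in I}\mathbf 1\{r_i<a_i\}\,\mathrm dr, \tag{16}$$

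with $|g_{S,I}|\le(2/\delta)^{|I|}$.

Condition on the first $N$ observations. Let $f(x)$ be the mean of the prediction (6) at $x$ when $S$ is drawn from these observations with replacement. If no index is repeated, $S$ is unconditionally an ordinary sample from $\pi$. Jensen's inequality therefore gives $\mathsf ER_\pi(f)\le R_F+n^2/N$.

Give $\{1,\dots,N\}\times[0,1]$ the uniform probability measure, and define an element of its $L^2$ space by $\Psi_x(j,r)=\mathbf 1\{r<d(x,Z_j)\}$. Then

$$K(x,y)=\sum_{l\ge0}2^{-l-1}\langle\Psi_x,\Psi_y\rangle^l.$$

Thus $K$ is positive definite and $K(x,x)\le1$.

Averaging (16) over the resampled indices gives $f(x)=\sum_I\langle g_I,\Psi_x^{\otimes|I|}\rangle$, with $|g_I|\le(2/\delta)^{|I|}$. Hence

$$\|f\|_K\le\sum_I2^{(|I|+1)/2}(2/\delta)^{|I|}\le\sqrt2\,(1+3/\delta)^n.$$

Apply (7) to the other $N$ observations and take expectations. ∎
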